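\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ln}[2]{\|#1\|_{L_{#2}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Restricted Isometries in $O(n\log n)$ Time via\\ Iterated Randomized Hadamard Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

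\begin{abstract}
Algorithms for sparse recovery rely on a measurement matrix with the \emph{Restricted Isometry Property (RIP)}, and they spend most of their time multiplying by it. The optimal number of rows for sparsity $s$ in dimension $n$ is $\Theta(s\log(en/s))$. Matrices with this many rows and near-linear multiplication time were known only for $s$ up to about $\sqrt n$. Fast Johnson--Lindenstrauss transforms of optimal dimension stop at the same point.

We remove this restriction. We prove that a product of a constant number of randomized Hadamard transforms satisfies, outside a single rare event, the same deviation bound for projections as a uniformly random rotation, at all confidence levels. For every $s$ and $\delta$ this gives RIP matrices with $O(\delta^{-2}s\log(en/s))$ rows. For every $N$ and $\epsilon$ it gives Johnson--Lindenstrauss embeddings of $N$ points into dimension $O(\epsilon^{-2}\log N)$. Both are applied in time $O(n\log n)$. As a consequence, Iterative Hard Thresholding attains the uniform $\ell_2/\ell_1$ guarantee from an optimal number of measurements in near-linear time. The main step is an uncertainty principle, for supports of linear size, for a product of three Hadamard matrices separated by random signs. Two Hadamard matrices do not suffice.
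\end{abstract}

\section{Introduction}

In \emph{Sparse Convex Optimization} one minimizes a convex function over vectors with few non-zero entries. What can be done efficiently is governed by the restricted condition number $\kappa$ of the objective. Axiotis and Sviridenko~\cite{AS20} showed that the value of any $s^*$-sparse vector can be matched, to any accuracy, with $O(s^*\kappa)$ non-zeros. Lin, Mirrokni and Woodruff~\cite{LMW26} showed that the exponent of $\kappa$ cannot be lowered, assuming a form of the Small-Set Expansion Hypothesis.

In Compressed Sensing the objective is $\frac12\|Ax-b\|_2^2$ and we get to design the matrix $A\in\R^{m\times n}$. Three things are asked of it. The restricted condition number should be close to $1$, so that the algorithms succeed. The number $m$ of measurements should be as small as possible. Finally, products with $A$ and $A^\top$ should be fast, since every gradient evaluation needs one of each. This paper shows that the three requirements can be met together at every sparsity level.

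\paragraph{Restricted Isometries}
The first requirement is the Restricted Isometry Property. For a small constant distortion, $m=\Theta(s\log(en/s))$ rows are necessary, and they are sufficient for a Gaussian matrix~\cite{FR13}. A product with a Gaussian matrix takes $\Theta(mn)$ operations. Random rows of a Fourier or Hadamard matrix can be applied in time $O(n\log n)$, and a long line of work~\cite{CT06,RV08,HR17,BIK26} has reduced the number of rows to $O(s\log(2s)\log(en/s))$. For the Walsh--Hadamard matrix the extra factor $\log s$ is in general necessary~\cite{BLLMR19}. Ailon and Rauhut~\cite{AR14} obtained optimal size together with time $O(n\log n)$ for $s$ up to roughly $\sqrt n$. A related open problem of Indyk~\cite{Indyk} asks for a scheme with $O(s\log(n/s))$ measurements, the $\ell_2/\ell_1$ guarantee for all signals, and recovery time $n\,\mathrm{polylog}\,n$.

\paragraph{Dimensionality Reduction}
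The Johnson--Lindenstrauss (JL) lemma~\cite{JL84} embeds any $N$ points of $\R^n$ into dimension $m=O(\epsilon^{-2}\log N)$ with distortion $1+\epsilon$. This dimension is optimal in nearly the whole range of parameters~\cite{LN17}. Ailon and Chazelle~\cite{AC09} sped up the embedding by first applying $HD$, where $H$ is the Hadamard matrix and $D$ is a diagonal matrix of random signs. Ailon and Liberty~\cite{AL09} iterated this step and obtained time $O(n\log m)$ for $m\le n^{1/2-\gamma}$, for any fixed $\gamma>0$. They asked for time $O(n\log n)$ when $m$ is larger. To the best of our knowledge, each later construction for a single input vector loses logarithmic factors in the dimension~\cite{AL13,KW11,NPW14} or has a term of order at least $\log^2N$ in its running time~\cite{BK21,JPSSS22}. That term is polynomially larger than $n$ once $\log N\ge n^{1/2+\gamma}$. In practice, products such as $HD_3HD_2HD_1$ are used as heuristic substitutes for random rotations~\cite{AILRS15}.

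\subsection{Our work}

We analyze the \emph{Iterated Randomized Hadamard Transform (IRHT)}
\[ U=HD_r\cdots HD_2HD_1, \]
where $r$ is an absolute constant. Let $A$ consist of $m$ fixed rows of $U$, multiplied by $\sqrt{n/m}$. Our main result, Theorem~\ref{thm:main}, implies that for every set $X$ of unit vectors, with high probability,
\[ \sup_{x\in X}\big|\|Ax\|_2-1\big| = O\left(\frac{w(X)+1}{\sqrt m}\right), \]
where $w(X)$ is the Gaussian width of $X$. Up to the constant, this is Gordon's bound for a Gaussian matrix~\cite{Gordon88}. It holds for all $1\le m\le n$, and it has the following consequences.
\begin{itemize}
\item RIP matrices with $O(\delta^{-2}s\log(en/s))$ rows and multiplication time $O(n\log n)$ exist for all $s$ and $\delta$, and are easy to sample (Corollary~\ref{cor:rip}).
\item The JL lemma holds with dimension $O(\epsilon^{-2}\log N)$ and time $O(n\log n)$ per point, for all $N$ and $\epsilon$ (Corollary~\ref{cor:jl}). This answers the question of Ailon and Liberty.
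\item All signals can be recovered with the $\ell_2/\ell_1$ guarantee from $O(s\log(en/s))$ noisy measurements, in time $O(n\log n)$ per bit of precision (Corollary~\ref{cor:recovery}). This answers Indyk's question, with the usual dependence on the precision.
\end{itemize}

The proof rests on an uncertainty principle (Theorem~\ref{thm:up}). With high probability, every $\rho n\times\rho n$ submatrix of $HD_2HD_1H$ has norm $O(\rho^{c})$, for an absolute constant $c>0$. This bound has no factor depending on $n$, so it is useful even when $\rho$ is a constant. It also gives a Kashin splitting of $\ell_1^{2n}$ that is computed with three Hadamard transforms (Corollary~\ref{cor:kashin}).

\subsection{Comparison to previous work}

\paragraph{Rows and running time}
Table~\ref{tab} lists the known RIP constructions that are closest to ours. For general sets $X$, Oymak, Recht and Soltanolkotabi~\cite{ORS18} proved Gordon's bound for fast matrices with a loss of $\mathrm{polylog}\,n$ in the number of rows. We remove this loss. Bamberger and Krahmer~\cite{BK21} obtain the optimal JL dimension in a wider range by embedding many points at once with fast matrix multiplication. Our time bound is for one vector, which is what an iterative algorithm needs.

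\begin{table}[h]
\caption{\label{tab} RIP matrices of order $s$ with constant distortion. Constant factors are omitted.}
\begin{center}
\begin{small}
\begin{tabular}{llll}
\toprule
Construction & Rows & Time per product & Range\\
\midrule
Gaussian & $s\log(en/s)$ & $ns\log(en/s)$ & all $s$\\
Subsampled Hadamard~\cite{BIK26} & $s\log(2s)\log(en/s)$ & $n\log n$ & all $s$\\
Ailon--Rauhut~\cite{AR14} & $s\log(en/s)$ & $n\log n$ & $s\le\sqrt n/\mathrm{polylog}\,n$\\
Two-stage maps~\cite{BK21,JPSSS22} & $s\log(en/s)$ & $n\log n+s^2\,\mathrm{polylog}\,n$ & all $s$\\
IRHT (Corollary~\ref{cor:rip}) & $s\log(en/s)$ & $n\log n$ & all $s$\\
\bottomrule
\end{tabular}
\end{small}
\end{center}
\end{table}

\paragraph{Techniques}
The transform itself is not new. Flattening a vector by repeated applications of $HD$, and analyzing this with the $\ell_4$ norm and Talagrand's inequality, is due to~\cite{AL09}. Products of the form $HDHD'H$ were used for RIP in~\cite{AR14}. Treating the large entries of a vector by a uniform property of the matrix, and the small ones by random signs, follows~\cite{AL13,KW11}. We count with Maurey's sampling argument, as in~\cite{RV08}. We also split a vector into a structured and a pseudorandom part by convex duality, in the spirit of~\cite{Gowers10}. The new ingredient is Lemma~\ref{lem:decomposition}, a deterministic inverse theorem for the Hadamard matrix. Together with Lemma~\ref{lem:layers}, it treats entries of all magnitudes at once, without the factor that comes from summing over magnitudes.

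\paragraph{Limitations}
The matrices are random, and we give no way of certifying a particular sample. The constants are very large: the proof takes $r=4323$, and we have chosen exponents for ease of checking. We show that $r\ge3$ is necessary, but we do not prove Theorem~\ref{thm:main} for $r=3$.

\section{Preliminaries}
\subsection{Definitions}

Unless stated otherwise, $n$ is a power of two. We identify the coordinates with $\mathbb F_2^{\log_2 n}$ and let $H_{ab}=(-1)^{a\cdot b}/\sqrt n$. The matrix $H$ is symmetric and orthogonal, and it can be applied with $O(n\log n)$ arithmetic operations. A \emph{random sign matrix} is a diagonal matrix with independent uniform $\pm1$ entries. Different random sign matrices are always independent.

The letter $C$ denotes an absolute constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We write $\|x\|_p$ for the usual $\ell_p$ norm, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms. Products of vectors and scalar functions of vectors are taken entrywise.

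\begin{definition}[RIP constant and Gaussian width]
The RIP constant $\delta_s(A)$ is the least $\delta$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $x$ with at most $s$ non-zeros. The Gaussian width of $X\subseteq\R^n$ is $w(X)=\E\sup_{x\in X}g^\top x$, where $g$ is a standard Gaussian vector.
\end{definition}

\begin{definition}[Normalized norms]
We let $\Ln{x}{p}=(\frac1n\sum_i|x_i|^p)^{1/p}$ and $\ip{x}{y}=\frac1n\sum_ix_iy_i$. The distance $\dist(x,K)$ from a vector to a set is always measured in $L_2$.
\end{definition}

\begin{definition}[Clipping and soft thresholding]
For $\lambda>0$, let $\clip_\lambda(a)=\max\{-\lambda,\min\{a,\lambda\}\}$ and $\soft_\lambda(a)=a-\clip_\lambda(a)$.
\end{definition}

The quantity $\Ln{\soft_\lambda(x)}{2}$ is the distance from $x$ to the cube $[-\lambda,\lambda]^n$. If $\Ln{x}{2}\le1$, then
\begin{equation}\label{eq:soft}
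\|\soft_\lambda(x)\|_0\le n\lambda^{-2},\qquad \Ln{\soft_\lambda(x)}{1}\le\lambda^{-1},\qquad \Ln{\soft_\lambda(x)}{4/3}\le\lambda^{-1/2},
\end{equation}
where $\|\cdot\|_0$ counts non-zero entries. The first bound is Markov's inequality. The others follow from $|\soft_\lambda(a)|^p\le a^2\lambda^{p-2}$ for $1\le p\le2$. Since $\soft_\lambda$ is non-decreasing and $1$-Lipschitz, all $x,y$ satisfy
\begin{equation}\label{eq:monotone}
\Ln{\soft_\lambda(x)-\soft_\lambda(y)}{2}^2\le\ip{\soft_\lambda(x)-\soft_\lambda(y)}{x-y}.
\end{equation}

\begin{definition}[Flat vectors]
We let $\mathcal B=\{g\in\R^n:\frac1n\sum_i\cosh g_i\le4\}$.
\end{definition}

The set $\mathcal B$ is closed and convex, and it contains $0$. Since $a^4\le24\cosh a$ and $\soft_\lambda(a)^2\le4e^{-\lambda}\cosh a$, every $g\in\mathcal B$ satisfies
\begin{equation}\label{eq:flat}
\Ln{g}{4}\le4,\qquad \Ln{\soft_\lambda(g)}{2}\le4e^{-\lambda/2}.
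\end{equation}

We use the following standard inequalities.

\begin{lemma}[Random signs]\label{lem:signs}
Let $D=\diag(\xi)$ be a random sign matrix and let $t>0$.
\begin{enumerate}
\item[(a)] (Hoeffding) For all $x,y$, we have $\Pr\big[|\ip{x}{Dy}|>\sqrt{2t/n}\,\Ln{xy}{2}\big]\le2e^{-t}$.
\item[(b)] For $a\in\R$ and $c\in\R^n$, we have $\E\cosh(a+c^\top\xi)=\cosh a\prod_i\cosh c_i\le e^{\|c\|_2^2/2}\cosh a$.
\item[(c)] (Talagrand~\cite{Talagrand95}) For an orthogonal matrix $Q$, a vector $y$ and a closed convex set $K$,
\[ \Pr[QDy\in K]\cdot\Pr\big[\dist(QDy,K)>4\|y\|_\infty\sqrt{t/n}\big]\le e^{-t}. \]
\item[(d)] (Hanson--Wright~\cite{RV13}) For every matrix $M$,
\[ \Pr\big[|\xi^\top M\xi-\tr M|>C(\sqrt t\,\|M\|_F+t\|M\|)\big]\le2e^{-t}. \]
\end{enumerate}
\end{lemma}

The usual form of (c) says that, for a convex set $K'$, the probability that $\xi\in K'$ times the probability that $\xi$ is at $\ell_2$ distance more than $u$ from $K'$ is at most $e^{-u^2/16}$. We apply it to the preimage of $K$ under the linear map $\xi\mapsto Q\diag(y)\xi$, which has norm $\|y\|_\infty/\sqrt n$ from $\ell_2$ to $L_2$.

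\subsection{Algorithms}

\paragraph{Iterated Randomized Hadamard Transform (IRHT)}
Sample random sign matrices $D_1,\dots,D_r$ and set $U=HD_r\cdots HD_1$. For $1\le m\le n$, the \emph{IRHT matrix} $A\in\R^{m\times n}$ consists of the first $m$ rows of $U$, multiplied by $\sqrt{n/m}$. It is described by $rn$ bits. Both $A$ and $A^\top$ can be applied in time $O(rn\log n)$.

\paragraph{Iterative Hard Thresholding (IHT)}
This algorithm~\cite{BD09} is given $A$, $b$ and a sparsity level $k$, and starts from $x^0=0$. It obtains $x^{i+1}$ by keeping the $k$ entries of largest magnitude of $x^i+A^\top(b-Ax^i)$.

\section{The Iterated Randomized Hadamard Transform (IRHT)}
\subsection{Overview and Main Theorem}

A union bound over all $s$-sparse vectors needs a failure probability of about $\exp(-s\log(en/s))$ for each vector. Once $s\gg\sqrt n$, the transform $U$ does not have such tails (Section~\ref{sec:event}). We therefore give the sign matrices two different jobs. Some of them are used to build blocks $W=HD'HDH$ that move \emph{every} sparse vector away from the sparse vectors. This succeeds with high probability, and we condition on it. The others keep flat vectors flat, which they do with exponentially small failure probability.

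\begin{theorem}\label{thm:main}
There are absolute constants $r$ and $C$ such that the following holds for $U=HD_r\cdots HD_1$. There is an event $\mathcal E$ of probability at least $1-\exp(-n^{1/50})$ such that, for every $x\in\R^n$, every orthogonal projection $\Pi$ of rank $m$, and every $t\ge1$,
\[ \Pr\left[\ \Big|\|\Pi Ux\|_2-\sqrt{\frac mn}\,\|x\|_2\Big|>C\sqrt{\frac tn}\,\|x\|_2\ \ \middle|\ \ \mathcal E\ \right]\le e^{-t}. \]
\end{theorem}

The event $\mathcal E$ does not depend on $x$, $\Pi$ or $t$. It says that the blocks have the following property.

\begin{definition}[Spreading matrix]\label{def:spreading}
An orthogonal matrix $W$ is \emph{spreading} if, for every $\rho\in(0,1]$ and all $u,v$ with at most $\rho n$ non-zeros each,
\[ |\ip{v}{Wu}|\le C_0\,\rho^{1/240}\,\Ln{u}{2}\Ln{v}{2}. \]
Here $C_0\ge1$ is the absolute constant of Theorem~\ref{thm:up}.
\end{definition}

Theorem~\ref{thm:up} states that $HD'HDH$ is spreading with probability at least $1-\exp(-n^{1/46})$. Its proof, in Section~\ref{sec:up}, does not use the present section. We need two more components. The first says that spreading matrices, alternated with fresh signs, flatten any fixed vector.

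\begin{lemma}[Flattening]\label{lem:flatten}
Let $T=720$, let $W_1,\dots,W_T$ be fixed spreading matrices, and let
\begin{equation}\label{eq:V}
V=HD^{(T)}\,W_TD^{(T-1)}\cdots W_2D^{(1)}\,W_1D^{(0)},
\end{equation}
where the $D^{(i)}$ are random sign matrices. If $\Ln{x}{2}=1$ and $t\ge1$, then with probability at least $1-Ce^{-t}$ we have $\dist(Vx,\mathcal B)\lesssim(t/n)^{3/8}$.
\end{lemma}

This lemma is proved in Section~\ref{sec:flatten}. The second component controls the diagonal of a projection after one round of the transform.

\begin{lemma}[Weighted diagonal]\label{lem:diagonal}
Let $\Pi'$ be an orthogonal projection of rank $m$, let $D=\diag(\xi)$ be a random sign matrix, and let $Q=HD\Pi'DH$. For every non-negative $a\in\R^n$ and $t\ge1$, with probability at least $1-2e^{-t}$,
\[ \Big|\sum_ia_iQ_{ii}-m\Ln{a}{1}\Big|\lesssim(\sqrt{mt}+t)\Ln{a}{1}. \]
\end{lemma}
\begin{proof}
The matrix $G=H\diag(a)H$ is positive semidefinite, and all its diagonal entries equal $\Ln{a}{1}$. Let $M$ be the entrywise product of $G$ and $\Pi'$. Then $\sum_ia_iQ_{ii}=\tr(GD\Pi'D)=\xi^\top M\xi$ and $\tr M=m\Ln{a}{1}$. The Schur product theorem, applied to $\Pi'$ and to $I-\Pi'$, gives $0\preceq M\preceq\Ln{a}{1}I$. Hence $\|M\|_F^2\le\|M\|\tr M\le m\Ln{a}{1}^2$. Now apply Lemma~\ref{lem:signs}(d).
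\end{proof}

The error in Lemma~\ref{lem:flatten} is larger than the error $\sqrt{t/n}$ that we are aiming for. We make up for this in two ways. The error enters the squared norm only to second order. Moreover, when $m$ is small, we flatten the range of $\Pi$ from the other side.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=6T+3$. Then we can write $U=HV_2^\top DV_1$, where $D$ is a random sign matrix and $V_1,V_2$ are independent products of $3T+1$ rounds each. Each of $V_1,V_2$ has the form (\ref{eq:V}), with blocks $W_i$ of the form $HD''HD'H$. Let $\mathcal E$ be the event that all $2T$ blocks are spreading. By Theorem~\ref{thm:up}, it fails with probability at most $2T\exp(-n^{1/46})\le\exp(-n^{1/50})$ when $n$ is large. For bounded $n$ the theorem is trivial, with $\mathcal E$ the whole space. From now on we fix the blocks and assume that they are spreading.

Replacing $\Pi$ by $H\Pi H$ removes the leading factor $H$. We may assume that $\Ln{x}{2}=1$ and $t\le n$. Set
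\[ R=\frac nt,\qquad \ell=1+\log R,\qquad \Delta=\frac{\sqrt{mt}+t}{n},\qquad z=V_1x,\qquad Q=V_2\Pi V_2^\top. \]
The quantity of interest is $\Ln{QDz}{2}$. We will show that with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:goal}
\Big|\Ln{QDz}{2}^2-\frac mn\Big|\lesssim\Delta.
\end{equation}
Each of the three steps below discards events of total probability at most $Ce^{-t}$.

\paragraph{Step 1: Splitting $z$.}
Write $z=f+h$, where $f$ keeps the entries of magnitude at most $2\ell$ and $h$ keeps the others. By Lemma~\ref{lem:flatten}, $z=g+d$ with $g\in\mathcal B$ and $\Ln{d}{2}\lesssim R^{-3/8}$. Entrywise,
\[ |h|\le2|\soft_\ell(z)|\le2|\soft_\ell(g)|+2|d|\qquad\text{and}\qquad |f|\le|g|+\min\{2\ell,|d|\}. \]
The $L_4$ norm of the last term is at most $(2\ell\Ln{d}{2})^{1/2}\lesssim1$. So (\ref{eq:flat}) gives
\begin{equation}\label{eq:split}
\|f\|_\infty\le2\ell,\qquad \Ln{f}{4}\lesssim1,\qquad \Ln{h}{2}\lesssim R^{-3/8}.
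\end{equation}
We now fix $V_1$, and hence $f$ and $h$. Let $F=\diag(f)$.

\paragraph{Step 2: Two estimates for $Q$.}
We claim that
\begin{equation}\label{eq:two}
\|FQ\|^2/R\lesssim\Delta\qquad\text{and}\qquad\Ln{QDh}{2}^2\lesssim\Delta.
\end{equation}
If $m>\sqrt{tn}$, then $\Delta\ge R^{-3/4}$, and both bounds follow directly from (\ref{eq:split}).

Suppose that $m\le\sqrt{tn}$, and let $t'=3\sqrt{tn}$. Take a $\frac12$-net of the $L_2$ unit sphere of the range of $\Pi$, of size at most $5^m\le e^{t'-t}$. Its image $\mathcal N$ under $V_2$ is a $\frac12$-net of the unit sphere of the range of $Q$. Apply Lemma~\ref{lem:flatten} with parameter $t'$ to every point of the net, and clip the resulting element of $\mathcal B$ at level $\ell$. By (\ref{eq:flat}), every $y\in\mathcal N$ can then be written as $y=y'+y''$ with
\[ \|y'\|_\infty\le\ell,\qquad\Ln{y'}{4}\le4,\qquad\Ln{y''}{2}\lesssim R^{-3/16}. \]
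Therefore
\[ \|FQ\|\le2\max_{y\in\mathcal N}\Ln{fy}{2}\le2\max_{y\in\mathcal N}\big(\Ln{f}{4}\Ln{y'}{4}+2\ell\Ln{y''}{2}\big)\lesssim1. \]
The vectors $y'$ and $h$ are independent of $D$. Lemma~\ref{lem:signs}(a) with parameter $t'$, and a union bound over $\mathcal N$, give
\[ \Ln{QDh}{2}\le2\max_{y\in\mathcal N}|\ip{y}{Dh}|\lesssim\big(\ell R^{-1/4}+R^{-3/16}\big)\Ln{h}{2}\lesssim R^{-1/2}. \]
Since $\Delta\ge1/R$, this proves (\ref{eq:two}).

\paragraph{Step 3: Expanding the square.}
We have
\[ \Ln{QDz}{2}^2=\Ln{QDf}{2}^2+2\ip{Df}{QDh}+\Ln{QDh}{2}^2. \]
The last term is bounded in (\ref{eq:two}). For the middle term, condition on the signs in the support of $h$, which is disjoint from the support of $f$. Then Lemma~\ref{lem:signs}(a) and (\ref{eq:two}) give
\[ |\ip{Df}{QDh}|\le\sqrt{2/R}\,\Ln{FQDh}{2}\le\sqrt{2/R}\,\|FQ\|\,\Ln{QDh}{2}\lesssim\Delta. \]

The first term equals $\xi^\top M\xi$, where $D=\diag(\xi)$ and $M=\frac1nFQF$. The matrix $Q$ has the form required by Lemma~\ref{lem:diagonal} with respect to the leftmost sign matrix of $V_2$. We apply that lemma with $a=f^2$ and with $a=f^4$. The first choice gives
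\[ \Big|\tr M-\frac mn\Big|\le C\Delta+\frac mn\Ln{h}{2}^2\lesssim\Delta+\sqrt{\frac mn}\,R^{-1/2}\lesssim\Delta, \]
because $\Ln{f}{2}^2=1-\Ln{h}{2}^2$. For the second, note that $f_i^2f_j^2\le\frac12(f_i^4+f_j^4)$ and $\sum_jQ_{ij}^2=Q_{ii}$. Hence
\[ \|M\|_F^2=\frac1{n^2}\sum_{i,j}f_i^2f_j^2Q_{ij}^2\le\frac1{n^2}\sum_if_i^4Q_{ii}\lesssim\frac{m+t}{n^2}. \]
So $\sqrt t\,\|M\|_F\lesssim\Delta$. Also $t\|M\|=\|FQ\|^2/R\lesssim\Delta$. Lemma~\ref{lem:signs}(d) now proves (\ref{eq:goal}).

\medskip
To finish, let $\alpha=\Ln{QDz}{2}$, $\beta=\sqrt{m/n}$ and $\gamma=\sqrt{t/n}$. Then (\ref{eq:goal}) reads $|\alpha-\beta|(\alpha+\beta)\lesssim\gamma(\beta+\gamma)$. If $|\alpha-\beta|>\gamma$, then $\alpha+\beta\ge\frac12(\beta+\gamma)$. So $|\alpha-\beta|\lesssim\gamma$ in every case. Replacing $t$ by $t+\log C$ turns the failure probability $Ce^{-t}$ into $e^{-t}$.
\end{proof}

\subsection{Flattening a Fixed Vector}\label{sec:flatten}

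We first record what random signs do to a bounded vector.

\begin{lemma}\label{lem:bounded}
Let $Q$ be orthogonal, let $\|y\|_\infty\le\lambda$, and let $D$ be a random sign matrix. With probability at least $1-2e^{-t}$, we have $\dist(QDy,\lambda\mathcal B)\le4\lambda\sqrt{t/n}$. If $Q=H$ and $\Ln{y}{2}\le1$, the same holds with $\mathcal B$ in place of $\lambda\mathcal B$.
\end{lemma}
\begin{proof}
The $i$-th entry of $QDy$ is a sum of random signs whose squared coefficients add up to $\sum_jQ_{ij}^2y_j^2$. This is at most $\lambda^2$ in the first case and at most $1$ in the second. By Lemma~\ref{lem:signs}(b) and Markov's inequality, $QDy$ lies in the relevant set with probability at least $1-e^{1/2}/4>\frac12$. Now apply Lemma~\ref{lem:signs}(c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flatten}]
The claim is trivial for $t>n$, since $0\in\mathcal B$. Let $R=n/t\ge1$ and $\ell=1+\log R$. Define
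\[ x^0=x,\qquad x^{i+1}=W_{i+1}D^{(i)}x^i,\qquad \lambda_i=R^{1/16}(\ell+1)^i,\qquad \eta_i=\Ln{\soft_{\lambda_i}(x^i)}{2}. \]
Note that $\eta_i\le1$ and that $\lambda_i\lesssim R^{1/8}$ for $i\le T$. We follow the two parts of $x^i$ separately.

Let $g=W_{i+1}D^{(i)}\soft_{\lambda_i}(x^i)$. By (\ref{eq:soft}), both $\soft_{\lambda_i}(x^i)$ and $\soft_{\lambda_i}(g)$ have at most $nR^{-1/8}$ non-zeros. Since $W_{i+1}$ is spreading, for every choice of signs
\[ \Ln{\soft_{\lambda_i}(g)}{2}^2\le\ip{\soft_{\lambda_i}(g)}{g}\le C_0R^{-1/1920}\,\eta_i\,\Ln{\soft_{\lambda_i}(g)}{2}. \]
So $g$ is within distance $C_0R^{-1/1920}\eta_i$ of the cube $[-\lambda_i,\lambda_i]^n$.

By Lemma~\ref{lem:bounded} and (\ref{eq:flat}), with probability at least $1-2e^{-t}$ the vector $W_{i+1}D^{(i)}\clip_{\lambda_i}(x^i)$ is within distance $8\lambda_iR^{-1/2}$ of the cube $[-\ell\lambda_i,\ell\lambda_i]^n$. Adding the two parts,
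\[ \eta_{i+1}\le C_0R^{-1/1920}\eta_i+8\lambda_iR^{-1/2}. \]
Since $T/1920=3/8$, we get $\eta_T\lesssim R^{-3/8}$. Finally, the second part of Lemma~\ref{lem:bounded}, applied to $\clip_{\lambda_T}(x^T)$, gives
\[ \dist(Vx,\mathcal B)\le\eta_T+4\lambda_TR^{-1/2}\lesssim R^{-3/8}. \]
The total failure probability is at most $2(T+1)e^{-t}$.
\end{proof}

\subsection{Corollaries}

The first corollary passes from one vector to an arbitrary set. Its proof is a standard chaining argument and is given in Appendix~\ref{app:gordon}.

\begin{corollary}[Arbitrary sets]\label{cor:gordon}
Let $A\in\R^{m\times n}$ be the IRHT matrix, let $X$ be a non-empty set of vectors with $\|x\|_2=1$, and let $t\ge1$. With probability at least $1-e^{-t}-\exp(-n^{1/50})$,
\[ \sup_{x\in X}\big|\|Ax\|_2-1\big|\lesssim\frac{w(X)+\sqrt t}{\sqrt m}. \]
\end{corollary}

In the next three statements $n$ is arbitrary. We pad the input with zeros up to the next power of two. If the stated number of rows exceeds $n$, we use the identity matrix.

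\begin{corollary}[Restricted isometries]\label{cor:rip}
For all $1\le s\le n$ and $0<\delta<1$, the IRHT matrix with $m=\lceil C\delta^{-2}s\log(en/s)\rceil$ rows satisfies $\delta_s(A)\le\delta$ with probability $1-O(1/n)$. Products with $A$ and $A^\top$ take time $O(n\log n)$.
\end{corollary}
\begin{proof}
The set of $s$-sparse unit vectors has $w(X)^2\lesssim s\log(en/s)$~\cite{Vershynin18}. Apply Corollary~\ref{cor:gordon} with $t=s\log(en/s)\ge\log n$.
\end{proof}

\begin{corollary}[Dimensionality reduction]\label{cor:jl}
For any $N\ge2$ points in $\R^n$ and any $0<\epsilon<1$, the IRHT matrix with $m=\lceil C\epsilon^{-2}\log N\rceil$ rows preserves all pairwise distances up to a factor $1\pm\epsilon$, with probability at least $1-N^{-2}-\exp(-n^{1/50})$. Each point is embedded in time $O(n\log n)$.
\end{corollary}
\begin{proof}
The set of normalized differences has $w(X)^2\lesssim\log N$. Take $t=2\log N$.
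\end{proof}

\begin{corollary}[Solution recovery]\label{cor:recovery}
Let $A$ be the IRHT matrix with $m=\lceil Cs\log(en/s)\rceil$ rows. With probability $1-O(1/n)$, the following holds simultaneously for all $x^*\in\R^n$, all $\eta\in\R^m$ and all $0<\epsilon<\frac12$. Given $b=Ax^*+\eta$, IHT computes in time $O(n\log n\log\frac1\epsilon)$ a $2s$-sparse vector $x$ with
\[ \|x-x^*\|_2\le\frac{C}{\sqrt s}\min_{\|z\|_0\le s}\|x^*-z\|_1+C\|\eta\|_2+\epsilon\|x^*\|_2. \]
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:rip} we may assume that $\delta_{6s}(A)\le\frac12$. By \cite[Theorem 6.21]{FR13}, the $i$-th iterate of IHT with $k=2s$ then satisfies the stated bound with $2\theta^i$ in place of $\epsilon$, for an absolute constant $\theta<1$. One iteration consists of two products and a linear-time selection.
\end{proof}

\begin{remark}
The same matrices serve for other convex losses. Let $f(x)=g(Ax)$, where $g$ is smooth and strongly convex with condition number $\kappa_g$. If $\delta_{s+s^*}(A)\le\frac12$, then the restricted condition number of $f$ at level $s+s^*$ is at most $3\kappa_g$. So the algorithm of~\cite{AS20} applies with $s=O(s^*\kappa_g)$ and $m=O(s\log(en/s))$. A gradient of $f$ costs one gradient of $g$ and $O(n\log n)$ further operations.
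\end{remark}

\section{An Uncertainty Principle for Three Hadamard Transforms}\label{sec:up}
\subsection{Overview and Main Theorem}

\begin{theorem}\label{thm:up}
There is an absolute constant $C_0$ for which $W=HD_2HD_1H$ is spreading (Definition~\ref{def:spreading}) with probability at least $1-\exp(-n^{1/46})$.
\end{theorem}

For sparse $u$ and $v$, write $\ip{v}{Wu}=\ip{a}{Hb}$ with $a=D_2Hv$ and $b=D_1Hu$. The small entries of $a$ and $b$ involve many random signs, so a union bound over $u$ and $v$ handles them. The entries of magnitude about $\lambda$ involve at most $n/\lambda^2$ signs. For large $\lambda$ this is too few for a union bound, even over the possible positions of those entries.

We show that such entries can contribute to $\ip{a}{Hb}$ only if $a$ or $b$ correlates with a member of a fixed family that depends on $H$ alone. At magnitude $\lambda$, a member of this family is described by far fewer than $n/\lambda^2$ bits.

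In what follows, $\lambda$ is a power of two with $2\le\lambda\le n^{1/3}$. We put $\lambda_j=2^j\lambda$, and we let $J\ge1$ be the least index with $\lambda_J>n^{4/9}$.

\begin{definition}[Layered family]\label{def:layered}
A \emph{$\lambda$-layered family} $\mathcal Y$ is a set of sequences $(y^0,\dots,y^{J-1})$ of vectors with the following properties, for an absolute constant $C_1$.
\begin{enumerate}
\item[(i)] The vectors in a sequence have disjoint supports, and their sum $y$ satisfies $\Ln{y}{2}\le C_1$.
\item[(ii)] For each $j$, we have $\|y^j\|_\infty\le5\lambda_j^{21/20}$.
\item[(iii)] For each $j$, there are at most $\exp(C_1n\lambda_j^{-11/5})$ distinct \emph{tails} $(y^j,\dots,y^{J-1})$.
\end{enumerate}
We write $y\in\mathcal Y$ when $y$ is the sum of a sequence in the family.
\end{definition}

The proof has two components. The first is deterministic.

\begin{lemma}[Decomposition Lemma]\label{lem:decomposition}
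There is a $\lambda$-layered family $\mathcal Y$ such that, whenever $\Ln{a}{2}\le1$ and $\Ln{b}{2}\le1$,
\[ |\ip{a}{Hb}|\le\sqrt{\Gamma(a)}+\sqrt{\Gamma(b)}+C\lambda^{-1/40},\qquad\text{where}\quad\Gamma(x)=\max_{y\in\mathcal Y}|\ip{y}{x}|+2\lambda^{21/20}\Ln{x}{1}. \]
\end{lemma}

The second says that one random sign matrix flattens the whole family.

\begin{lemma}[Flattening a layered family]\label{lem:layers}
Let $\mathcal Y$ be a $\lambda$-layered family and $D$ a random sign matrix. With probability at least $1-2n\exp(-n^{1/45})$, for every $y\in\mathcal Y$ there is a vector $z$ with $\Ln{z}{4}\lesssim1$ and $\Ln{HDy-z}{2}\lesssim\lambda^{-1/20}$.
\end{lemma}

These lemmas are proved in Sections~\ref{sec:decomposition} and~\ref{sec:layers}.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Fix $\lambda$, and let $k=n\lambda^{-3}$ and $L=\lambda^{43/40}$. Let $\mathcal Y$ be the family of Lemma~\ref{lem:decomposition}. For every set of $k$ coordinates, take a $\frac14$-net of the $L_2$ unit sphere of vectors supported there. Let $\mathcal N$ be the union of these nets. We can arrange that
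\[ |\mathcal N|\le(9en/k)^k\le\exp(Cn\lambda^{-11/5}). \]
The maximum of $|\ip{v}{Wu}|$ over $k$-sparse $u,v$ of unit $L_2$ norm is at most twice its maximum over $u,v\in\mathcal N$.

For $u,v\in\mathcal N$, let $a=D_2Hv$ and $b=D_1Hu$. Write $a^\flat=\clip_L(a)$ and $a^\sharp=\soft_L(a)$, and similarly for $b$. Then
\begin{equation}\label{eq:three}
\ip{v}{Wu}=\ip{Ha}{b^\flat}+\ip{Hb^\sharp}{a^\flat}+\ip{a^\sharp}{Hb^\sharp}.
\end{equation}

\paragraph{The clipped parts.}
We have $b^\flat=D_1\clip_L(Hu)$, and $Ha$ is independent of $D_1$. Likewise $a^\flat=D_2\clip_L(Hv)$, and $Hb^\sharp$ is independent of $D_2$. Apply Lemma~\ref{lem:signs}(a) with $t=Cn\lambda^{-11/5}$, and take a union bound over $u,v\in\mathcal N$ and $y\in\mathcal Y$. Except with probability $\exp(-n\lambda^{-11/5})\le\exp(-n^{4/15})$, we get for all of them
\begin{equation}\label{eq:clipped}
|\ip{Ha}{b^\flat}|+|\ip{Hb^\sharp}{a^\flat}|+|\ip{y}{b^\flat}|+|\ip{y}{a^\flat}|\lesssim L\lambda^{-11/10}=\lambda^{-1/40}.
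\end{equation}

\paragraph{The large entries.}
Assume also that the conclusion of Lemma~\ref{lem:layers} holds for both $D_1$ and $D_2$. Since $u$ is $k$-sparse, H\"older's inequality gives $\Ln{u}{4/3}\le(k/n)^{1/4}=\lambda^{-3/4}$. Hence for every $y\in\mathcal Y$,
\[ |\ip{y}{b}|=|\ip{HD_1y}{u}|\le\Ln{z}{4}\Ln{u}{4/3}+\Ln{HD_1y-z}{2}\lesssim\lambda^{-1/20}. \]
Together with (\ref{eq:clipped}), this gives $|\ip{y}{b^\sharp}|\lesssim\lambda^{-1/40}$. By (\ref{eq:soft}) we also have
\[ \lambda^{21/20}\Ln{b^\sharp}{1}\le\lambda^{21/20}/L=\lambda^{-1/40}. \]
So $\Gamma(b^\sharp)\lesssim\lambda^{-1/40}$, and in the same way $\Gamma(a^\sharp)\lesssim\lambda^{-1/40}$. Lemma~\ref{lem:decomposition} bounds the last term of (\ref{eq:three}) by $C\lambda^{-1/80}$.

\medskip
We have shown that $|\ip{v}{Wu}|\lesssim\lambda^{-1/80}\Ln{u}{2}\Ln{v}{2}$ for all $n\lambda^{-3}$-sparse $u$ and $v$. There are at most $\log_2n$ values of $\lambda$. So for large $n$ this holds for all of them with probability at least $1-\exp(-n^{1/46})$. Given $\frac1n\le\rho\le\frac18$, choose $\lambda$ with $\lambda\le\rho^{-1/3}<2\lambda$. This gives the bound $C\rho^{1/240}$. The remaining values of $\rho$, and bounded $n$, are trivial when $C_0$ is large enough.
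\end{proof}

\subsection{Proof of the Decomposition Lemma}\label{sec:decomposition}

Let $B$ be the unit ball of $L_2$. For $0\le j\le J$, consider the symmetric convex set
\[ P_j=\big\{p\in\R^n:\ \Ln{p}{4/3}\le2\lambda_j^{-1/2},\ \ \Ln{Hp}{4}\le6\lambda_j^{1/8}\big\}. \]
Its members are concentrated vectors that become much less concentrated under $H$. They play the role of pseudorandom vectors. We first show that, modulo $P_j$, the large entries of a vector have a short description.

\begin{lemma}\label{lem:cells}
For each $0\le j\le J$ there is a partition of $B$ into cells such that $\soft_{\lambda_j}(h)-\soft_{\lambda_j}(h')\in P_j$ whenever $h$ and $h'$ are in the same cell. There are at most $\exp(Cn\lambda_j^{-11/5})$ cells if $j<J$, and there is a single cell if $j=J$.
\end{lemma}
\begin{proof}
The $L_{4/3}$ condition always holds, by (\ref{eq:soft}). So we only need the $L_4$ condition. Let $h\in B$ and $z=\soft_{\lambda_j}(h)$. By (\ref{eq:soft}), $\|z\|_1\le n/\lambda_j$. If $j=J$, then $\|Hz\|_\infty\le\sqrt n/\lambda_J\le\lambda_J^{1/8}$, and one cell is enough.

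Let $j<J$, so that $n\lambda_j^{-9/4}\ge1$, and put $q=\lceil n\lambda_j^{-9/4}\rceil\le n$. Let $Z$ be the random vector that equals $\mathrm{sign}(z_i)\,n/\lambda_j$ times the $i$-th standard basis vector with probability $\lambda_j|z_i|/n$, and equals $0$ with the remaining probability. Then $\E Z=z$ and $\|H(Z-z)\|_\infty\le2\sqrt n/\lambda_j$. Let $\bar Z$ be the average of $q$ independent copies of $Z$. Expanding the fourth moment of each entry gives
\[ \E\Ln{H(\bar Z-z)}{4}^4\le\frac{3}{q^2}\left(\frac{2\sqrt n}{\lambda_j}\right)^4\le48\,\lambda_j^{1/2}. \]
So some value $\bar z$ of $\bar Z$ satisfies $\Ln{H(\bar z-z)}{4}\le3\lambda_j^{1/8}$. Choose one such $\bar z$ for each $h$, and put two vectors in the same cell when they have the same $\bar z$. The $L_4$ condition follows from the triangle inequality.

The vector $\bar z$ is determined by a multiset of size $q$ from a fixed set of $2n+1$ vectors. So the number of cells is at most
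\[ \binom{2n+q}{q}\le\left(\frac{3en}{q}\right)^q\le\exp\Big(2n\lambda_j^{-9/4}\log\big(3e\lambda_j^{9/4}\big)\Big)\le\exp\big(Cn\lambda_j^{-11/5}\big).\qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomposition}]
Let $P$ be the convex hull of $\bigcup_{j=0}^J\lambda_j^{1/8}P_j$. It is compact and symmetric. Define
\[ Y=\{h\in B:\ |\ip{h}{p}|\le1\text{ for all }p\in P\}. \]

\paragraph{Step 1: Members of $P$ do not correlate through $H$.}
Let $p\in\lambda_i^{1/8}P_i$ and $p'\in\lambda_j^{1/8}P_j$. Since $H$ is symmetric, we may assume that $i\ge j$. Then
\begin{equation}\label{eq:PP}
|\ip{p}{Hp'}|\le\Ln{p}{4/3}\Ln{Hp'}{4}\le2\lambda_i^{-3/8}\cdot6\lambda_j^{1/4}\le12\lambda^{-1/8}.
\end{equation}
By bilinearity, the bound $12\lambda^{-1/8}$ holds for all $p,p'\in P$.

\paragraph{Step 2: Projecting onto $P$.}
For $x\in B$, let $p_x$ be the nearest point of $P$, and let $h_x=x-p_x$. The optimality condition for this projection is $\ip{h_x}{p}\le\ip{h_x}{p_x}$ for all $p\in P$. Taking $p=0$ gives $\ip{h_x}{p_x}\ge0$. It follows that $\Ln{p_x}{2}^2+\Ln{h_x}{2}^2\le1$, so $\ip{h_x}{p_x}\le1$. Therefore
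\begin{equation}\label{eq:residual}
h_x\in Y\qquad\text{and}\qquad\Ln{h_x}{2}^2\le\ip{h_x}{x}.
\end{equation}
Since $\ip{a}{Hb}=\ip{a}{Hh_b}+\ip{h_a}{Hp_b}+\ip{p_a}{Hp_b}$, Step 1 gives
\begin{equation}\label{eq:reduce}
|\ip{a}{Hb}|\le\Ln{h_a}{2}+\Ln{h_b}{2}+12\lambda^{-1/8}.
\end{equation}

\paragraph{Step 3: In $Y$, the cell determines the large entries.}
Let $h,h'\in Y$ lie in the same cell of the $j$-th partition of Lemma~\ref{lem:cells}. Then $d=\soft_{\lambda_j}(h)-\soft_{\lambda_j}(h')$ lies in $P_j$, so $\lambda_j^{1/8}d\in P$. By (\ref{eq:monotone}) and the definition of $Y$,
\begin{equation}\label{eq:cell}
\Ln{d}{2}^2\le\ip{d}{h-h'}\le2\lambda_j^{-1/8}.
\end{equation}

\paragraph{Step 4: Constructing the family.}
For each $j$, choose a representative from $Y$ in every cell that meets $Y$. For $j=J$ choose the vector $0$. Given $h\in Y$, let $g^j$ be the result of applying $\soft_{\lambda_j}$ to the representative of the cell of $h$. Let $d^j=\soft_{\lambda_j}(h)-g^j$. By (\ref{eq:cell}),
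\begin{equation}\label{eq:approx}
\Ln{d^j}{2}\le2\lambda_j^{-1/16},\qquad\text{and}\qquad|h-g^j|\le\lambda_j+|d^j|\ \text{ entrywise}.
\end{equation}
Put $\Lambda_j=\lambda_j^{21/20}$ and $E_j=\{i:|g^j_i|>\Lambda_j\}$. Then $|E_j|\le n\Lambda_j^{-2}$ and $E_J=\emptyset$. Outside $E_j$ we have $|h|\le2\Lambda_j+|d^j|$, and so
\begin{equation}\label{eq:outside}
|h-\clip_{2\Lambda_j}(h)|\le|d^j|\qquad\text{outside }E_j.
\end{equation}
For $0\le j<J$, define
\[ F_j=E_j\setminus\bigcup_{l>j}E_l,\qquad y^j=\mathbf 1_{F_j}\clip_{2\Lambda_{j+1}}(g^j). \]
Let $\mathcal Y$ be the set of all sequences $(y^0,\dots,y^{J-1})$ that arise from some $h\in Y$.

The set $F_j$ is disjoint from $E_{j+1}$, and clipping is $1$-Lipschitz. So (\ref{eq:approx}) and (\ref{eq:outside}) give $|h-y^j|\le|d^{j+1}|+|d^j|+\lambda_j$ on $F_j$. Hence
\[ \Ln{\mathbf 1_{F_j}h-y^j}{2}\le4\lambda_j^{-1/16}+\lambda_j/\Lambda_j\le5\lambda_j^{-1/20}. \]
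Let $f$ equal $\clip_{2\Lambda_0}(h)$ outside $\bigcup_jF_j=\bigcup_jE_j$, and $0$ on this union. We sum the geometric series over $j$ and use (\ref{eq:outside}) with $j=0$. For $y=\sum_jy^j$ this gives
\begin{equation}\label{eq:hyf}
\Ln{h-y-f}{2}\lesssim\lambda^{-1/20},\qquad\|f\|_\infty\le2\lambda^{21/20}.
\end{equation}

We check Definition~\ref{def:layered}. The sets $F_j$ are disjoint. The supports of $y$ and $f$ are also disjoint, so $\Ln{y}{2}\le\Ln{y+f}{2}\lesssim1$. This is (i). Property (ii) holds because $2\Lambda_{j+1}\le5\Lambda_j$. The tail $(y^j,\dots,y^{J-1})$ depends only on the cells of $h$ in the partitions $j,\dots,J-1$. So the number of tails is at most $\exp(C\sum_{l\ge j}n\lambda_l^{-11/5})$, which gives (iii).

\medskip
Finally, let $x\in B$. Apply (\ref{eq:hyf}) to $h=h_x$ and use (\ref{eq:residual}):
\[ \Ln{h_x}{2}^2\le\ip{h_x}{x}\le|\ip{y}{x}|+\|f\|_\infty\Ln{x}{1}+C\lambda^{-1/20}\le\Gamma(x)+C\lambda^{-1/20}. \]
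Substituting this into (\ref{eq:reduce}), for $x=a$ and $x=b$, proves the lemma.
\end{proof}

\subsection{Flattening a Layered Family}\label{sec:layers}

Bounding the layers one by one and adding up their $L_4$ norms would lose a factor depending on $J$. Instead we expose the signs layer by layer, starting from the largest entries, and track one exponential moment.

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
For a tail $\tau=(y^j,\dots,y^{J-1})$, let
\[ M_\tau=\prod_{l=j}^{J-1}\frac{\exp(\Ln{y^l}{2}^2/2)}{1-1/\lambda_l},\qquad K_\tau=\Big\{z\in\R^n:\frac1n\sum_i\cosh z_i\le M_\tau\Big\}. \]
The set $K_\tau$ is closed and convex. Since the layers have disjoint supports, $\sum_l\Ln{y^l}{2}^2\le C_1^2$. Also $\lambda_l\ge2^{l+1}$. Hence $M_\tau\lesssim1$.

We define a random vector $z_\tau\in K_\tau$ for every tail, by downward induction on $j$. For the empty tail, $M_\tau=1$ and we set $z_\tau=0$. Otherwise let $\tau'$ be $\tau$ without its first vector $y^j$, and let $z_\tau$ be the point of $K_\tau$ nearest to $z_{\tau'}+HDy^j$. By induction, $z_\tau$ depends only on the signs in the supports of the vectors of $\tau$. In particular, $z_{\tau'}$ is independent of $Dy^j$.

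Condition on $z_{\tau'}$. Each entry of $HDy^j$ is a sum of random signs whose squared coefficients add up to $\Ln{y^j}{2}^2$. By Lemma~\ref{lem:signs}(b),
\[ \E\,\frac1n\sum_i\cosh\big((z_{\tau'}+HDy^j)_i\big)\le M_{\tau'}\exp\big(\Ln{y^j}{2}^2/2\big)=(1-1/\lambda_j)M_\tau. \]
By Markov's inequality, $HDy^j$ lies in the convex set $K_\tau-z_{\tau'}$ with probability at least $1/\lambda_j$. Apply Lemma~\ref{lem:signs}(c) with $t=(C_1+1)n\lambda_j^{-11/5}$. Except with probability $\lambda_je^{-t}$, we get
\begin{equation}\label{eq:step}
\Ln{z_{\tau'}+HDy^j-z_\tau}{2}\le20\lambda_j^{21/20}\sqrt{t/n}\lesssim\lambda_j^{-1/20}.
\end{equation}
Recall that $\lambda_j\le n^{4/9}$ for $j<J$. By property (iii), the probability that (\ref{eq:step}) fails for some tail is at most
\[ \sum_{j<J}\lambda_j\exp\big(-n\lambda_j^{-11/5}\big)\le2n\exp\big(-n^{1/45}\big). \]

Suppose that it holds for all tails. Let $\tau$ be a complete sequence with sum $y$. Adding (\ref{eq:step}) over the tails of $\tau$ gives $\Ln{HDy-z_\tau}{2}\lesssim\sum_j\lambda_j^{-1/20}\lesssim\lambda^{-1/20}$. Moreover $\Ln{z_\tau}{4}^4\le24M_\tau\lesssim1$.
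\end{proof}

\subsection{A Corollary of Theorem~\ref{thm:up}}

Kashin~\cite{Kashin77} showed that $\R^{2n}$ splits into two orthogonal $n$-dimensional subspaces on which the normalized $\ell_1$ and $\ell_2$ norms are equivalent. The link between such statements and uncertainty principles is well known~\cite{LV10}. It shows that we can take the subspaces $\{(x,Wx)\}$ and $\{(x,-Wx)\}$.

\begin{corollary}[Kashin splitting]\label{cor:kashin}
With probability at least $1-\exp(-n^{1/46})$, the matrix $W=HD_2HD_1H$ satisfies $\sqrt n\,\|x\|_2\lesssim\|x\|_1+\|Wx\|_1$ for all $x\in\R^n$.
\end{corollary}
\begin{proof}
Suppose that $W$ is spreading. Let $\Ln{x}{2}=1$ and $y=Wx$. By (\ref{eq:soft}), there is an absolute constant $\mu$ such that $|\ip{\soft_\mu(y)}{W\soft_\mu(x)}|\le\frac12$. Then
\[ 1=\ip{y}{Wx}\le\frac12+\Ln{\clip_\mu(x)}{2}+\Ln{\clip_\mu(y)}{2}\le\frac12+\sqrt{\mu\Ln{x}{1}}+\sqrt{\mu\Ln{y}{1}}. \]
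So one of $\Ln{x}{1}$ and $\Ln{y}{1}$ is at least $1/(16\mu)$.
\end{proof}

\section{Lower Bounds}

Both examples below use indicator vectors of subspaces, as does the lower bound of~\cite{BLLMR19}.

\subsection{Two Hadamard transforms are not enough}

\begin{lemma}\label{lem:two}
For every diagonal matrix $D$ with $\pm1$ entries, there is a non-zero vector $u$ with at most $5n/\log_2n$ non-zeros such that $HDHu=\pm u$.
\end{lemma}
\begin{proof}
Let $S_0$ be a set of density at least $\frac12$ on which $D$ is constant. Suppose that $S_j\subseteq S_0$ is a union of cosets of a $j$-dimensional subspace $G_j$ and has density $\alpha\ge2^{1-2^{j+1}}$. This holds for $j=0$. The density of $S_j\cap(S_j+z)$, averaged over all $z$, is $\alpha^2$. The shifts $z\in G_j$ contribute at most $2^j/n$ to this average, which is at most $\alpha^2/2$ as long as $5\cdot2^j\le\log_2n$. In that case some $z\notin G_j$ gives a set $S_{j+1}=S_j\cap(S_j+z)$ of density at least $\alpha^2/2$. This set is a union of cosets of the span of $G_j$ and $z$, so the induction continues.

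Hence $D$ is constant on a coset $S$ of a subspace $G$ with $|G|>\frac15\log_2n$. The vector $u=H\mathbf 1_S$ is supported on $G^\perp$, which has $n/|G|$ elements. It satisfies $HDHu=HD\mathbf 1_S=\pm u$.
\end{proof}

So three Hadamard transforms is the least possible number in Theorem~\ref{thm:up}. The lemma also shows that Theorem~\ref{thm:main} is false for $r=2$. Indeed, by a union bound over coordinate projections and nets, that theorem implies that with high probability all square submatrices of $U$ of order $5n/\log_2n$ have norm $o(1)$. But $HD_2HD_1$ always has such a submatrix of norm $1$. We know of no obstruction for three rounds.

\begin{conjecture}
Theorem~\ref{thm:main} holds with $r=3$ when $\Pi$ is a coordinate projection.
\end{conjecture}

\subsection{The event $\mathcal E$ cannot be omitted}\label{sec:event}

Let $n$ be a power of four, and let $G$ be the subspace of strings whose two halves are equal. Then $G=G^\perp$, so $|G|=\sqrt n$ and $H\mathbf 1_G=\mathbf 1_G$. With probability $2^{-r\sqrt n}$, all the sign matrices equal $1$ on $G$, and then $U\mathbf 1_G=\mathbf 1_G$. Take $x=\mathbf 1_G$, and let $\Pi$ be the projection onto the coordinates in $G$. On this event the deviation in Theorem~\ref{thm:main} is $(1-n^{-1/4})\|x\|_2$. Without the conditioning, the theorem would bound its probability by $e^{-\Omega(n)}$, which is false for constant $r$.

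\appendix
\section{Deferred Proofs}
\subsection{Proof of Corollary~\ref{cor:gordon}}\label{app:gordon}

We use the following consequence of generic chaining and the majorizing measure theorem~\cite[Theorems 8.5.5 and 8.6.1]{Vershynin18}. Let $(Z_x)_{x\in X}$ be a process on a set of unit vectors such that, for all $x,y\in X$ and $t\ge1$,
\begin{equation}\label{eq:increments}
\Pr\big[|Z_x-Z_y|>C\sqrt t\,\|x-y\|_2\big]\le Ce^{-t}.
\end{equation}
Then for every $t\ge1$, with probability at least $1-2e^{-t}$, we have $\sup_{x,y\in X}|Z_x-Z_y|\lesssim w(X)+\sqrt t$.

\begin{proof}
We work conditionally on $\mathcal E$. Let $G=\sqrt m\,A$ and $Z_x=\|Gx\|_2-\sqrt m$. By Theorem~\ref{thm:main}, there is an absolute constant $C_2$ such that each fixed $z$ satisfies
\begin{equation}\label{eq:single}
\big|\|Gz\|_2-\sqrt m\,\|z\|_2\big|\le C_2\sqrt t\,\|z\|_2
\end{equation}
with probability at least $1-e^{-t}$. We verify (\ref{eq:increments}) by the argument of~\cite{LMPV17}.

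We may assume that $y\ne\pm x$. Let $a$ and $b$ be the unit vectors in the directions of $x-y$ and $x+y$. They are orthogonal. With probability at least $1-4e^{-t}$, inequality (\ref{eq:single}) holds for the four vectors $x$, $a$, $a+b$ and $a-b$.

If $C_2\sqrt t\ge\frac12\sqrt m$, then $|Z_x-Z_y|\le\|G(x-y)\|_2\le3C_2\sqrt t\,\|x-y\|_2$. Otherwise $\|Gx\|_2\ge\frac12\sqrt m$, and
\[ |(Ga)^\top Gb|=\frac14\Big|\|G(a+b)\|_2^2-\|G(a-b)\|_2^2\Big|\lesssim\sqrt{mt}. \]
Therefore
\[ |Z_x-Z_y|=\frac{|(G(x-y))^\top G(x+y)|}{\|Gx\|_2+\|Gy\|_2}\lesssim\sqrt t\,\|x-y\|_2. \]
This proves (\ref{eq:increments}).

Combine the chaining bound with (\ref{eq:single}) at one point of $X$. This gives $\sup_{x\in X}|Z_x|\lesssim w(X)+\sqrt t$ with conditional probability at least $1-3e^{-t}$. It remains to replace $t$ by $t+\log3$, divide by $\sqrt m$, and add the probability that $\mathcal E$ fails.
\end{proof}

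\end{document}
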